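\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,float,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\de}{\delta_\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{A Multilevel Structured Zeroth-order Algorithm with Optimal Evaluation Cost for Non-convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box finite sums are commonly minimized by combining finite differences with variance reduction. For non-convex composite problems with $n$ smooth terms in dimension $d$, Rando et al.\ reach a squared stationarity residual $\varepsilon$ with $\cO(dn^{2/3}\varepsilon^{-1})$ function values, and the best known count is $\cO(nd+d\sqrt n\,\varepsilon^{-1})$. These bounds treat every value as exact, although accuracy is often what makes a value expensive. We show that almost all values can be computed coarsely. Our algorithm attains the best known count and, for all $r\le n$ at once, only $\tilde\cO(rd+d\sqrt r\,\varepsilon^{-1})$ of its values need an error below $r\varepsilon/\sqrt d$. The errors may be adversarial. If a value with error $\delta$ costs $\delta^{-\alpha}$, the factor $\sqrt n$ in the total cost becomes $n^{\max\{1/2-\alpha,0\}}$. No method working at a single accuracy achieves this. A lower bound for arbitrary randomized methods, valid from polylogarithmic dimension on, shows that our cost is optimal up to a constant for every $\alpha\notin\{1/2,1\}$, and up to $\log^3 n$ for every cost function of polynomial variation.
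\end{abstract}

\section{Introduction}

Many objectives are averages of a large number of functions whose gradients are unavailable. Each term may be the output of a simulation or of an inner solver, run on one scenario or data point. Finite-difference methods address these problems by building gradient surrogates from function values, and variance reduction lets them do so while visiting few terms per iteration.

Rando, Traor\'e, Molinari, Rosasco and Villa \cite{rando} combine variance reduction with random orthogonal directions. Their main theorem covers $n$ smooth non-convex terms plus a convex proximable one, and gives a complexity of $\cO(dn^{2/3}\varepsilon^{-1})$ evaluations. Recursive estimators reach $\cO(nd+d\sqrt n\,\varepsilon^{-1})$ \cite{fang,ji}. These results count exact values. In practice a solver is run to a tolerance, and its cost grows as the tolerance shrinks. Finite differences amplify errors, so the tolerance must be small, and one seems forced to multiply a large count by a large price.

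This product can be avoided. We propose ML-SZD, which maintains corrections on a hierarchy of time scales. Corrections that are refreshed rarely use many terms, wide finite differences and coarse values. Those that are refreshed often use few terms and accurate values. The error left by the coarse values is estimated by recomputing a random subset of them.

\paragraph*{Contributions.} Let $L$ be the smoothness constant and $\Delta$ a bound on the initial gap. Set
\begin{equation}\label{eq:scales}
\Lambda:=\frac{L\Delta}{\varepsilon},\qquad \de:=\frac{\varepsilon}{L\sqrt d},\qquad N(r):=d\,(r+\sqrt r\,\Lambda),
\end{equation}
so that $N(n)$ is the best known count.
\begin{itemize}
\item Under the smoothness assumption of \cite{rando}, ML-SZD uses $\cO(N(n))$ values. For every $1\le r\le n$, only $\cO(N(r)\log^2(2r))$ of them have tolerance at most $r\de$. In particular, the number of values needed at the finest accuracy does not depend on $n$.
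\item We prove a lower bound on the tolerances that any randomized algorithm must request. If a value costs $\delta^{-\alpha}$ with $\alpha\notin\{1/2,1\}$, it shows that the minimax total cost is
\begin{equation}\label{eq:law}
\Theta_\alpha\Big(d\,\de^{-\alpha}\big(n^{(1-\alpha)_+}+n^{(1/2-\alpha)_+}\Lambda\big)\Big).
\end{equation}
ML-SZD attains it without knowing $\alpha$. For $\alpha>1$, a finite sum costs no more than a single function, up to a constant.
\item Every algorithm that works at a single tolerance costs more by a factor of at least $n^{\min\{\alpha,1/2\}}$, up to logarithms of $n$.
\end{itemize}

Section \ref{sec:setting} presents the problem, the algorithm and earlier work. Section \ref{sec:results} contains the results and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Setting \& Algorithm}\label{sec:setting}

We study
\begin{equation}\label{eq:problem}
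\min_{x\in\R^d}F(x):=f(x)+h(x),\qquad f:=\frac1n\sum_{i=1}^nf_i,
\end{equation}
where the $f_i$ are smooth, and $h$ is convex with an available proximal operator. A \emph{call} $(i,x,\delta)$ returns $f_i(x)$ up to the \emph{tolerance} $\delta\ge0$ and costs $\cost(\delta)$. The setting of \cite{rando} corresponds to exact answers and $\cost\equiv1$.

For an orthogonal matrix $G\in O(d)$ and a radius $\beta>0$, consider the structured estimator
\begin{equation}\label{eq:g}
g_i(x,G,\beta):=\sum_{l=1}^d\frac{f_i(x+\beta Ge_l)-f_i(x-\beta Ge_l)}{2\beta}\,Ge_l .
\end{equation}
The algorithm has levels $j=0,\dots,J$, where $J:=\lfloor\log_4n\rfloor$. Given a base radius $\beta$ and a base tolerance $\delta$, let
\[
\beta_j:=2^j\beta,\qquad \delta_s:=4^s\delta,\qquad \omega_s:=1+\min\{s,J-s\},\qquad b_{j,s}:=\omega_s^2\,2^{3s-j}\quad(\lceil j/3\rceil\le s\le j),
\]
with the exception $b_{J,J}:=n$. The batch sizes $b_{j,s}$ are integers and increase with $s$. Also $\sum_s\omega_s^{-2}\le4$.

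Level $j$ holds a reference point $y_j$, which is reset to the current iterate every $2^j$ iterations. A \emph{sample} is a pair $a=(i,G)$, and its contribution at level $j$ is
\[
X_a:=g_i(y_j,G,\beta_j)-g_i(y_{j+1},G,\beta_{j+1})\quad(j<J),\qquad X_a:=g_i(y_J,G,\beta_J)\quad(j=J).
\]
We write $X_a^s$ for the same expression computed from calls with tolerance $\delta_s$.

\begin{algorithm}[H]
\caption{ML-SZD: Multilevel Structured Zeroth-order Descent}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\operatorname{dom}h$, $T\ge1$, $\gamma>0$, $\beta>0$, $\delta\ge0$
\For{$k=0,\dots,T-1$}
 \For{$j=J,J-1,\dots,0$ such that $2^j$ divides $k$}
  \State $y_j\gets x_k$
  \State Draw a list $S_j$ of $b_{j,j}$ independent samples with Haar matrices $G$. The indices $i$ are uniform and independent of the matrices if $j<J$, and are $1,\dots,n$ if $j=J$.
  \State $D_j\gets\avg_{a\in S_j}X_a^j$
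  \For{$s=j-1$ down to $\lceil j/3\rceil$}\label{line:audit}
   \State Draw a uniformly random sublist $S_s$ of $S_{s+1}$ of size $b_{j,s}$
   \State $D_j\gets D_j+\avg_{a\in S_s}(X_a^s-X_a^{s+1})$ \Comment{$X_a^{s+1}$ is the stored value}
  \EndFor
 \EndFor
 \State $v_k\gets\sum_{j=0}^JD_j$ and $x_{k+1}\gets\prox_{\gamma h}(x_k-\gamma v_k)$
\EndFor
\State \textbf{Output:} $\hat x$, drawn uniformly from $x_1,\dots,x_T$
\end{algorithmic}
\end{algorithm}

The schedule has a simple motivation. The points $y_j$ and $y_{j+1}$ are up to $2^j$ steps apart, so a sample at level $j$ already fluctuates on a scale proportional to $2^j$. We can therefore afford a radius $2^j\beta$, and with that radius a tolerance $4^j\delta$. This controls the variance but leaves two biases. The bias due to the radius cancels between consecutive levels. The bias due to the tolerance is reduced by the loop at line \ref{line:audit}. Since $S_s$ is drawn after the values $X_a^{s+1}$ have been returned, this works however their errors were chosen.

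\paragraph*{Notation.} We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\avg$ for an arithmetic mean. Norms are Euclidean or operator norms, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\alpha$ allows dependence on $\alpha$.

\subsection{Related Works}

\paragraph*{Variance-reduced Finite-difference Methods.} Methods of SVRG type reach $\cO(dn^{2/3}\varepsilon^{-1})$ on problem \eqref{eq:problem} \cite{kazemi,rando}. The count $N(n)$ is due to Fang et al.\ \cite{fang} for $h=0$, and Ji et al.\ \cite{ji} also treat the proximal case. A recent incremental method is given in \cite{zivr}. These analyses use exact values. Our nested reference points come from the first-order method of Zhou, Xu and Gu \cite{snvrg}. Bounding central differences by concentration on the sphere is an idea of Shamir \cite{shamir}.

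\paragraph*{Inexact Evaluations.} Errors of one fixed size are studied in \cite{berahas,jin,loginov}, among others. Charging for precision is classical in information-based complexity \cite{plaskota}, and methods that choose their tolerances appear in \cite{bellavia,ehrhardt}. Our telescoping sums follow multilevel Monte Carlo \cite{heinrich,giles}, and recomputing a subsample is two-phase sampling \cite{neyman}. The closest use of these ideas in optimization that we know is by Hu, Chen and He \cite{hu}. They assume a fixed hierarchy of approximate objectives with coupled gradient estimators. We assume only a bound on the error of each function value, and we tie the accuracy of a correction to how often it is refreshed.

\paragraph*{Lower Bounds.} Chains of hidden directions behind a bounded change of variables are due to Carmon et al.\ \cite{carmon}. For one function with exact values, Xia and Yuan \cite{xia} prove an $\Omega(d\Lambda)$ bound when $d\gtrsim\Lambda\log\Lambda$. Like them, we use separate variables to order the stages and to make each stage costly; they also use recursion to enlarge the gap. Peng, Tang and Jia \cite{peng} obtain the first-order factor $\sqrt n$ under individual smoothness by hiding a direction in the mean of much larger vectors. We use a Gaussian version of that device. Answering with an uninformative value whenever the tolerance permits goes back to \cite{singer,risteski}; see also \cite{jin,loginov}. Our argument adds a potential that charges each call according to its tolerance, and a binary recursion that fits all stages into polylogarithmic dimension.

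\begin{table}[H]
\centering
\caption{Bounds for $\Lambda\ge n$ and $\cost(\delta)=\delta^{-\alpha}$, $\alpha\notin\{1/2,1\}$. Costs are in units of $\de^{-\alpha}$. The lower bounds hold under the conditions of Corollary \ref{cor:lower}.}
\begin{tabular}{lll}
\toprule
Algorithm & Calls & Total cost\\
\midrule
VR-SZD \cite{rando} & $\cO(dn^{2/3}\Lambda)$ & analyzed for exact values\\
Zeroth-order SPIDER \cite{fang,ji} & $\cO(d\sqrt n\,\Lambda)$ & analyzed for exact values\\
Any single-tolerance method (this work) & $\Omega(d\sqrt n\,\Lambda)$ & $\Omega(d\sqrt n\,\Lambda/\log^{\alpha/2}(2n))$\\
\textbf{ML-SZD (this work)} & $\cO(d\sqrt n\,\Lambda)$ & $\cO(d\,n^{(1/2-\alpha)_+}\Lambda)$\\
Any method (this work) & $\Omega(d\sqrt n\,\Lambda)$ & $\Omega(d\,n^{(1/2-\alpha)_+}\Lambda)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:results}

The hypothesis on the objective is that of \cite{rando}.

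\begin{assumption}[Smoothness]\label{ass:smooth}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^d$, the function $h$ is proper, closed and convex, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Oracle]\label{ass:oracle}
A call $(i,x,\delta)$ returns $f_i(x)+\xi$, where $\E[\xi^2\mid\text{the call and the past}]\le\delta^2$. The past includes all earlier answers and all random draws made so far. Each new draw of the algorithm uses fresh independent randomness.
\end{assumption}

Errors need not be centered, independent or reproducible. In particular, an adversary may choose any $|\xi|\le\delta$.

\begin{assumption}[Cost]\label{ass:cost}
The function $\cost:(0,\infty)\to(0,\infty)$ is non-increasing. For some $\alpha\ge0$, it satisfies $\cost(\lambda\delta)\ge\lambda^{-\alpha}\cost(\delta)$ for all $\lambda\ge1$ and $\delta>0$. We set $\cost(0):=\sup\cost$.
\end{assumption}

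Examples are $1$, $\delta^{-\alpha}$, $1+\delta^{-\alpha}$ and $\log(e+1/\delta)$.

\subsection{Non-convex Setting}

Let $\partial F:=\nabla f+\partial h$. We measure stationarity by
\[
\eta_T:=\E\dist(0,\partial F(\hat x))^2=\frac1T\sum_{k=1}^T\E\dist(0,\partial F(x_k))^2 .
\]
This controls the gradient mapping $\mathcal G_\gamma(x):=(x-\prox_{\gamma h}(x-\gamma\nabla f(x)))/\gamma$ used in \cite{rando}. Indeed, $x=\prox_{\gamma h}(x+\gamma w)$ for every $w\in\partial h(x)$, so non-expansiveness gives
\begin{equation}\label{eq:map}
\|\mathcal G_\gamma(x)\|\le\dist(0,\partial F(x))\qquad\text{for every }\gamma>0 .
\end{equation}

\begin{theorem}[Rate in the Non-convex Setting]\label{thm:upper}
Let Assumptions \ref{ass:smooth} and \ref{ass:oracle} hold and let $\gamma\le1/(8L)$. For an absolute constant $C_\star\ge1$, Algorithm \ref{alg} satisfies
\[
\eta_T\le\frac{25\,(F(x_0)-\inf F)}{\gamma T}+C_\star\Big(L^2\beta^2+\frac{d\,\delta^2}{\beta^2}\Big).
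\]
For each $s=0,\dots,J$, computing the vectors $X_a^s$ takes at most $8d\,\omega_s^2(4^s+2^sT)$ calls, each with tolerance $4^s\delta$. There are no other calls.
\end{theorem}

The next corollary fixes the parameters. They do not depend on the cost function.

\begin{corollary}\label{cor:upper}
In Theorem \ref{thm:upper}, take $\gamma=1/(8L)$, $T=\lceil400\Lambda\rceil$, $\delta=\de/(4C_\star)$ and $\beta^2=\sqrt d\,\delta/L$. Then $\eta_T\le\varepsilon$, and the following hold.

(i) There are $\cO(N(n))$ calls. For every $r\in[n]$, only $\cO(N(r)\log^2(2r))$ of them have tolerance at most $r\de$.

(ii) Under Assumption \ref{ass:cost}, the total cost is at most $C_\alpha\log^3(2n)\max_{r\in[n]}N(r)\,\cost(r\de)$.

(iii) If $\cost(\delta)=\delta^{-\alpha}$ and $\alpha\notin\{1/2,1\}$, the total cost is at most $C_\alpha\,d\,\de^{-\alpha}\big(n^{(1-\alpha)_+}+n^{(1/2-\alpha)_+}\Lambda\big)$.
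\end{corollary}

\paragraph*{Discussion.} With exact values, Theorem \ref{thm:upper} improves both terms of \cite[Theorem 1]{rando}. The first leads to $\sqrt n$ in place of $n^{2/3}$, and the second is $L^2\beta^2$ in place of $L^2d^2\beta^2$. The count $N(n)$ alone is known \cite{fang,ji}. The advance over those results is the distribution of the tolerances. Up to logarithms, the number of values needed at accuracy $r\de$ is the number needed for a sum of only $r$ terms. The full passes over the data run at a tolerance of order $n\de$.

\subsection{Lower Bounds}

We now allow any randomized algorithm. It knows $n,d,L,\Delta,\varepsilon$, chooses indices, points and tolerances adaptively, and may output any point.

\begin{theorem}[Necessary Tolerances]\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. Let $r\in[n]$, $Q\ge1$, $\Lambda\ge C$ and $d\ge C\log\Lambda\,\log(nQ\Lambda)$. Suppose that, on every run, an algorithm makes at most $Q$ calls with tolerance below $2n\Delta$, and that its tolerances $\delta^{(1)},\delta^{(2)},\dots$ satisfy
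\begin{equation}\label{eq:master}
\sum_t\exp\bigg(-c_0\Big(\frac{\delta^{(t)}}{r\de}\Big)^2\bigg)\le c_0\,N(r).
\end{equation}
Then there are an instance of Assumption \ref{ass:smooth} with $h=0$, and an oracle whose errors never exceed the requested tolerance, on which $\|\nabla f(\hat x)\|^2\ge4\varepsilon$ with probability at least $1/2$.
\end{theorem}

We say that an algorithm \emph{succeeds with budget $B$} if its total cost never exceeds $B$, and $\E\dist(0,\partial F(\hat x))^2\le\varepsilon$ whenever Assumptions \ref{ass:smooth} and \ref{ass:oracle} hold.

\begin{corollary}\label{cor:lower}
Let Assumption \ref{ass:cost} hold, with $\Lambda\ge C$ and $d\ge C(1+\alpha)\log^2(nd\Lambda)$.

(i) Every algorithm that succeeds with budget $B$ has $B\ge c_\alpha\max_{r\in[n]}N(r)\,\cost(r\de)$.

(ii) If $\cost(\delta)=\delta^{-\alpha}$ and $\alpha\notin\{1/2,1\}$, the optimal budget is given by \eqref{eq:law}.

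(iii) If $\cost(\delta)=\delta^{-\alpha}$, every algorithm that succeeds with budget $B$ using one tolerance, fixed in advance, has $B\ge c_\alpha N(n)\,\de^{-\alpha}/\log^{\alpha/2}(2n)$.
\end{corollary}

\paragraph*{Discussion.} In a run of at most $Q$ calls, those with tolerance above $Cr\de\sqrt{\log(2Q)}$ contribute at most $1$ to \eqref{eq:master}. A successful algorithm must therefore, in the worst case, make $\Omega(N(r))$ calls below that threshold. So Corollary \ref{cor:upper}(i) is sharp up to logarithms at every $r$.

For $\alpha=0$, Corollary \ref{cor:lower} says that the count $N(n)$ cannot be lowered. For every $\alpha>0$, ML-SZD is cheaper by a power of $n$ than any method run at one accuracy. A fixed overhead per call is also covered. For $\cost(\delta)=\kappa+\delta^{-\alpha}$ with $\alpha\notin\{1/2,1\}$, the two corollaries show that the optimal cost is of order $\kappa N(n)$ plus \eqref{eq:law}.

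\subsection{Non-convex Polyak-\L{}ojasiewicz Setting}

Restarting the algorithm carries the gain over to the second setting of \cite{rando}.

\begin{assumption}\label{ass:pl}
There are $\mu,\gamma'>0$ such that $\|\mathcal G_{\gamma'}(x)\|^2\ge2\mu(F(x)-\inf F)$ on $\operatorname{dom}h$.
\end{assumption}

\begin{theorem}[Rate in the Polyak-\L{}ojasiewicz Setting]\label{thm:pl}
Let Assumptions \ref{ass:smooth}, \ref{ass:oracle} and \ref{ass:pl} hold, and set $x^0=x_0$. Let $x^\tau$ be the output of Algorithm \ref{alg} started at $x^{\tau-1}$ with
\[
\gamma=\frac1{8L},\qquad T=\Big\lceil\frac{400L}\mu\Big\rceil,\qquad \delta=\frac{\mu\,2^{-\tau}\Delta}{2C_\star L\sqrt d},\qquad \beta^2=\frac{\sqrt d\,\delta}L .
\]
Then $\E[F(x^\tau)-\inf F]\le2^{-\tau}\Delta$. An expected gap $\varepsilon\le\Delta/2$ is reached with $\cO(d(n+\sqrt nL/\mu)\log(\Delta/\varepsilon))$ calls. If $\cost(\delta)=\delta^{-\alpha}$ and $\alpha\notin\{0,1/2,1\}$, their total cost is at most
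\[
C_\alpha\,d\,\Big(\frac{L\sqrt d}{\mu\varepsilon}\Big)^\alpha\Big(n^{(1-\alpha)_+}+n^{(1/2-\alpha)_+}\frac L\mu\Big).
\]
\end{theorem}

\section{Conclusions}\label{sec:concl}

We determined, up to logarithms, how many function values a non-convex composite finite sum requires at each accuracy, and gave one algorithm that meets all these requirements together. For power-law costs this yields the minimax cost up to constants, apart from two critical exponents. The logarithmic factors at those exponents, and the optimality of Theorem \ref{thm:pl}, are left open.

\appendix

\section{Limitations}

Our cost counts function evaluations only. It excludes proximal steps, the generation of orthogonal matrices and the storage of a batch during a refresh. The algorithm needs $L$ and $\Delta$. It evaluates the $f_i$ at distance up to order $\sqrt{n\varepsilon}/L$ from the iterates, so smoothness is needed there. The work is theoretical and we report no experiments.

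\section{Preliminary Results}

We use the following standard facts. In (F1)--(F3), $u$ is uniform on the unit sphere of $\R^m$.
\begin{itemize}
\item[(F1)] If $\varphi$ is $C^1$ and $\varphi_\beta(x)$ is its average over the ball of radius $\beta$ around $x$, then $\nabla\varphi_\beta(x)=\frac m\beta\E[\varphi(x+\beta u)u]$ \cite{flaxman}.
\item[(F2)] If $m\ge2$ and $\varphi$ is $C^1$, then $\operatorname{Var}\varphi(u)\le\E\|\nabla\varphi(u)\|^2/(m-1)$ \cite{ledoux}.
\item[(F3)] Let $a\sim\mathcal N(0,I_m/m)$, $\|p\|\le1$ and $t\ge0$. Both $\PP(\ip up>t)$ and $\PP(\ip ap>t)$ are at most $e^{-mt^2/2}$. Moreover, $\PP(\|a\|\notin[1/2,2])\le2e^{-cm}$ \cite{ball,ledoux}.
\item[(F4)] Let $\zeta$ have density proportional to $e^{-\|z-z'\|^2/2}$ on a convex set, with respect to Lebesgue measure on its affine hull, for some fixed $z'$. Then $\operatorname{Cov}\zeta\preceq I$ \cite{bl}. Exponential tilts have the same form, so $\E e^{\ip p{\zeta-\E\zeta}}\le e^{\|p\|^2/2}$ for all $p$.
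\end{itemize}

\subsection{Auxiliary Results for the Algorithm}

Assumptions \ref{ass:smooth} and \ref{ass:oracle} are in force in this subsection.

\begin{lemma}[Structured Estimator]\label{lem:est}
For Haar distributed $G$,
\[
\E\,g_i(x,G,\beta)=\nabla(f_i)_\beta(x),\qquad \E\|g_i(x,G,\beta)-\nabla f_i(x)\|^2\le2L^2\beta^2,\qquad \|\nabla f_\beta(x)-\nabla f(x)\|\le L\beta .
\]
Computing \eqref{eq:g} with tolerance $\delta$ changes it by at most $\sqrt d\,\delta/\beta$ in $L^2$, conditionally on $G$ and the past.
\end{lemma}

\begin{proof}
Each column of $G$ is uniform on the sphere, so the first claim follows from (F1). For the second, let
\[
\varphi(u):=\frac{f_i(x+\beta u)-f_i(x-\beta u)}{2\beta}-\ip{\nabla f_i(x)}u .
\]
This function is odd, and $\|\nabla\varphi\|\le L\beta$ on the unit ball. By orthogonality, the squared error is $\sum_l\varphi(Ge_l)^2$. For $d\ge2$, (F2) bounds its mean by $dL^2\beta^2/(d-1)$. For $d=1$, use $|\varphi(\pm1)|\le L\beta$. The third claim holds because $\nabla f_\beta(x)$ averages $\nabla f$ over a ball of radius $\beta$. Finally, errors $\xi_l^\pm$ change \eqref{eq:g} by a vector of squared norm $\sum_l(\xi_l^+-\xi_l^-)^2/(4\beta^2)$, whose mean is at most $d\delta^2/\beta^2$.
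\end{proof}

\begin{lemma}[Error of the Direction]\label{lem:dir}
Let $q_k:=(x_k-x_{k+1})/\gamma$, $U:=\sum_{k<T}\E\|q_k\|^2$ and $\mathcal E:=L^2\beta^2+d\delta^2/\beta^2$. Then
\[
\sum_{k<T}\E\|v_k-\nabla f(x_k)\|^2\le16L^2\gamma^2U+CT\mathcal E .
\]
\end{lemma}

\begin{proof}
All second moments below are finite, by induction on $k$. Fix $k$. The vector $D_j$ in use was computed at time $k_j:=2^j\lfloor k/2^j\rfloor$, with $y_j=x_{k_j}$ and, if $j<J$, with $y_{j+1}=x_{k_{j+1}}$. For that computation, let $\xi_a^s:=X_a^s-X_a$ and $s_j:=\lceil j/3\rceil$. Since $X_a^s-X_a^{s+1}=\xi_a^s-\xi_a^{s+1}$, regrouping gives
\[
D_j=\avg_{a\in S_j}X_a+\sum_{s=s_j}^{j-1}A_{j,s}+R_j,\qquad
A_{j,s}:=\avg_{a\in S_{s+1}}\xi_a^{s+1}-\avg_{a\in S_s}\xi_a^{s+1},\qquad
R_j:=\avg_{a\in S_{s_j}}\xi_a^{s_j}.
\]
Let $Z_j$ be $\avg_{a\in S_j}X_a$ minus its conditional mean just before $S_j$ is drawn. By Lemma \ref{lem:est}, this mean is $\nabla f_{\beta_j}(x_{k_j})-\nabla f_{\beta_{j+1}}(x_{k_{j+1}})$ for $j<J$, and $\nabla f_{\beta_J}(x_{k_J})$ for $j=J$. The means telescope, so
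\begin{equation}\label{eq:decomp}
v_k=\nabla f_\beta(x_k)+\sum_jZ_j+\sum_{j,s}A_{j,s}+\sum_jR_j .
\end{equation}
Each $Z_j$ and each $A_{j,s}$ has conditional mean zero just before the corresponding list is drawn, and is determined just after. These terms are therefore pairwise orthogonal in $L^2$.

\emph{Evaluation errors.} Put $\nu:=\sqrt d\,\delta/\beta$. At level $j$, Lemma \ref{lem:est} bounds the $L^2$ norm of $\xi_a^s$ by $\frac32\,4^s2^{-j}\nu$, conditionally on everything before its calls. The variance of the mean of $b$ entries drawn without replacement is at most $1/b$ times the mean squared norm of the list. Hence
\[
\sum_{j,s}\E\|A_{j,s}\|^2\le\sum_s\sum_{j>s}\frac94\cdot\frac{16^{s+1}4^{-j}\nu^2}{\omega_s^2\,2^{3s-j}}=36\nu^2\sum_s\omega_s^{-2}\sum_{j>s}2^{s-j}\le144\nu^2 .
\]
Since $s_j\le(j+2)/3$, we also have $\sum_j\|R_j\|_{L^2}\le4\nu\sum_j2^{-j/3}\le20\nu$.

\emph{Sampling errors.} For $j<J$, Lemma \ref{lem:est} bounds the conditional $L^2$ norm of $X_a$ by $L\|x_{k_j}-x_{k_{j+1}}\|+3\sqrt2L\beta_j$. As $b_{j,j}=\omega_j^24^j$,
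\[
\E\|Z_j\|^2\le\frac{2L^2\,\E\|x_{k_j}-x_{k_{j+1}}\|^2}{\omega_j^24^j}+\frac{36L^2\beta^2}{\omega_j^2}.
\]
At the top level, $\E\|Z_J\|^2\le2L^2\beta_J^2/n\le2L^2\beta^2$. Inserting these bounds and $\|\nabla f_\beta-\nabla f\|\le L\beta$ into \eqref{eq:decomp} gives
\[
\E\|v_k-\nabla f(x_k)\|^2\le4L^2\sum_{j<J}\frac{\E\|x_{k_j}-x_{k_{j+1}}\|^2}{\omega_j^24^j}+C\mathcal E .
\]
Split the iterations into consecutive blocks of length $2^{j+1}$. The difference $x_{k_j}-x_{k_{j+1}}$ vanishes on the first half of a block. On the second half, it is the sum of the $2^j$ steps of the first half. By Cauchy--Schwarz, $\sum_{k<T}\E\|x_{k_j}-x_{k_{j+1}}\|^2\le4^j\gamma^2U$. The claim follows from $\sum_j\omega_j^{-2}\le4$.
\end{proof}

\subsection{Auxiliary Results for the Lower Bound}

\paragraph*{A game for one stage.} Let $\zeta_1,\dots,\zeta_r$ be independent $\mathcal N(0,I_m)$ vectors, and let $a:=(rm)^{-1/2}\sum_\iota\zeta_\iota$. In each round, a player names $\iota\in[r]$, a vector $p$ with $\|p\|\le1$, and $\tau\in[0,\infty]$. The choice may depend on earlier answers and on independent randomness. Let $\bar\zeta_\iota$ be the conditional mean of $\zeta_\iota$ given the earlier rounds. The referee answers
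\[
\ip{\bar\zeta_\iota}p\quad\text{if }|\ip{\zeta_\iota-\bar\zeta_\iota}p|\le\tau,\qquad\text{and}\qquad\ip{\zeta_\iota}p\quad\text{otherwise}.
\]
The answer is always within $\tau$ of $\ip{\zeta_\iota}p$. The \emph{weight} of the round is $e^{-\tau^2/4}$. The round is a \emph{hit} if $\ip ap>1/32$, and hits are not announced. It is \emph{early} if the preceding rounds have total weight at most $W:=2^{-21}rm$.

\begin{lemma}[Cost of One Stage]\label{lem:game}
In a play of at most $Q'$ rounds, an early hit occurs with probability at most $1/32+Q'e^{-m/8192}$.
\end{lemma}

\begin{proof}
Fix the player's randomness. End the play just before answering a round that would take the total weight above $W$. All early rounds are still named, and the answered rounds have total weight at most $W$.

Each answer confines one $\zeta_\iota$ to a slab or a hyperplane. By induction, given the past, the $\zeta_\iota$ are independent, and each has density proportional to $e^{-\|z\|^2/2}$ on a convex set $\mathcal K_\iota$ determined by the transcript. For such a set $\mathcal K$, of dimension $k$, define
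\[
\Psi(\mathcal K):=-\log\Big((2\pi)^{-k/2}\int_{\mathcal K}e^{-\|z\|^2/2}\,dz\Big),
\]
where the integral is $k$-dimensional. Initially $\Psi=0$.

\emph{The potential controls the mean.} Let $z^\circ$ be the point of least norm in the affine hull of $\mathcal K$. Let $P$ be the standard $k$-dimensional Gaussian measure of $\mathcal K-z^\circ$. Then $\Psi=\|z^\circ\|^2/2+\log(1/P)$. For $w:=\bar\zeta-z^\circ$, Jensen's inequality gives
\[
e^{\|w\|^2}\le\E e^{\ip w{\zeta-z^\circ}}\le e^{\|w\|^2/2}/P .
\]
Since $w\perp z^\circ$, we obtain $\|\bar\zeta\|^2\le2\Psi$.

\emph{A round raises the potential by at most five times its weight, in conditional expectation.} Let $Y:=\ip{\zeta_\iota-\bar\zeta_\iota}p$. If $Y$ is constant on $\mathcal K_\iota$, nothing changes. Otherwise, reveal the answer in two steps.

First reveal which of $Y<-\tau$, $|Y|\le\tau$ and $Y>\tau$ holds. The expected increase of $\Psi$ is the entropy of this outcome. By (F4), the two outer probabilities $P_\pm$ are at most $e^{-\tau^2/2}$. Using $t\log(1/t)\le1-t$ for the middle outcome, the entropy is at most
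\[
\sum_\pm P_\pm\big(1+\log(1/P_\pm)\big)\le2\sum_\pm\sqrt{P_\pm}\le4e^{-\tau^2/4}.
\]

In the outer cases, next reveal $y:=\ip{\zeta_\iota}u$, where $u$ is the normalized projection of $p$ onto the directions of $\mathcal K_\iota$. Let $\varrho$ be the density of $y$ given the first step. The dimension drops by one, and by Fubini $\Psi$ increases by $-\log(\sqrt{2\pi}\,\varrho(y))$. By (F4), $\varrho$ has variance at most $1$, so its differential entropy is at most $\frac12\log(2\pi e)$. The expected increase is thus at most $1/2$. This step occurs with probability at most $2e^{-\tau^2/2}$, which proves the claim.

\emph{Conclusion.} At the end of the play, $\sum_\iota\E\|\bar\zeta_\iota\|^2\le10W$. The conditional mean $\bar a$ of $a$ is a martingale, and each round changes only one $\bar\zeta_\iota$. Summing squared increments gives
\[
\E\|\bar a\|^2=\frac1{rm}\sum_\iota\E\|\bar\zeta_\iota\|^2\le10\cdot2^{-21}.
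\]
By Doob's inequality, $\|\bar a\|$ ever exceeds $1/64$ with probability at most $1/32$. In each round, (F4) and conditional independence give $\PP(\ip{a-\bar a}p>1/64)\le e^{-m/8192}$. A union bound finishes the proof.
\end{proof}

\paragraph*{A bounded change of variables.} In any dimension, let
\[
\psi(z):=\sqrt{1+\|z\|^2}-1,\qquad \Pi(z):=\nabla\psi(z)=\frac z{\sqrt{1+\|z\|^2}}.
\]
With $p=\Pi(z)$, we have $\|p\|<1$ and $D\Pi(z)=\sqrt{1-\|p\|^2}\,(I-pp^\top)$. Thus $\|D\Pi\|\le1$, and differentiating once more gives $\|D^2\Pi\|\le C$.

\begin{lemma}\label{lem:block}
Let $\|u\|\in[1/2,2]$, $\lambda\ge2$ and $y:=\ip u{\Pi(z)}\le1/8$. Then $\|\Pi(z)-\lambda D\Pi(z)u\|\ge1/20$.
\end{lemma}

\begin{proof}
Put $p=\Pi(z)$ and $t=\lambda\sqrt{1-\|p\|^2}$. The vector is $w=p-t(u-yp)$, so
\[
-\ip wu=t(\|u\|^2-y^2)-y,\qquad \ip wp=\|p\|^2-ty(1-\|p\|^2).
\]
If $y\le-1/8$, or if $|y|\le1/8$ and $t\ge1$, the first quantity is at least $7/64$. Then $\|w\|\ge7/128$. If $|y|\le1/8$ and $t<1$, then $\|p\|^2>3/4$, and the second quantity exceeds $1/2$.
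\end{proof}

\paragraph*{Joining the stages.} Fix a height $H\ge0$ and let $K=2^H$. Write $x=(z_0,z_1,z_1',\dots,z_H,z_H')$, with $z_0\in\R^m$ and all other blocks in $\R^{m'}$. Let
\[
w_l:=(3/2)^l,\qquad M_0:=8,\qquad M_l:=2M_{l-1}+17w_l,\qquad
\Phi_l:=\psi(z_0)+\sum_{j=1}^lw_j\big(\psi(z_j/w_j)+\psi(z_j'/w_j)\big).
\]
Then $M_l\le60\cdot2^l$. Let $B(y):=2(y+2)$. Fix smooth non-decreasing functions $\theta,A:\R\to[0,1]$ such that
\[
\theta=0\text{ on }(-\infty,\tfrac1{16}],\qquad \theta=1\text{ on }[\tfrac18,\infty),\qquad A=0\text{ on }(-\infty,\tfrac1{32}],\qquad A'\ge2\text{ on }[\tfrac1{16},\tfrac18].
\]

To each node of a complete binary tree of height $H$ we attach functions $\phi^1,\dots,\phi^n$ and a completion indicator $\chi$. Leaf $k\in[K]$, counted from the left, carries vectors $a_{1,k},\dots,a_{n,k}\in\R^m$. Their mean $a_k$ is its \emph{key}, and
\[
\phi^i:=B(\ip{a_{i,k}}{\Pi(z_0)}),\qquad \chi:=\theta(\ip{a_k}{\Pi(z_0)}).
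\]
A node of height $l\ge1$ carries two unit keys $u,u'\in\R^{m'}$. Put $w=w_l$, $y=\ip u{\Pi(z_l/w)}$ and $y'=\ip{u'}{\Pi(z_l'/w)}$. With subscripts $0$ and $1$ for its left and right children, set $\chi:=\theta(y')$ and
\begin{equation}\label{eq:rec}
\phi^i:=(1-\theta(y))\big[\phi_0^i+w\chi_0B(y)\big]+\theta(y)\big[M_{l-1}+8w+\phi_1^i+w\chi_1B(y')\big]+wA(y).
\end{equation}
The two children act on the same variables, and $y$ selects which one is active. The mean $\phi:=\frac1n\sum_i\phi^i$ obeys the same recursion.

Order the keys recursively: those of the left child, then $u$, then those of the right child, then $u'$. A point \emph{hits} a key if the corresponding inner product ($\ip{a_k}{\Pi(z_0)}$, $y$ or $y'$) exceeds $1/32$. At the root, let $\hat f_i:=\Phi_H-\phi^i$ and $\hat f:=\Phi_H-\phi$. Call the data \emph{regular} if $\|a_k\|\in[1/2,2]$ and $\|a_{i,k}\|\le4\sqrt r$ for all $i,k$.

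\begin{lemma}[Properties of the Construction]\label{lem:tree}
For regular data, the following hold at the root.

(a) $0\le\phi\le60K$ and $|\phi^i-\phi|\le12\sqrt r$. Each $\hat f_i$ is $C_0\sqrt r$-smooth, for an absolute constant $C_0\ge1$.

(b) If $\chi(x)<1$, then $\|\nabla\hat f(x)\|\ge1/20$.

\noindent For arbitrary data, the following holds.

(c) There are functions $\Gamma_{i,k}$ and $\rho_k$, with $0\le\rho_k\le1$, determined by the data preceding $a_k$. Whenever $x$ hits neither $a_k$ nor any later key, they satisfy
\begin{equation}\label{eq:local}
\hat f_i(x)=\Gamma_{i,k}(x)-2\rho_k(x)\ip{a_{i,k}}{\Pi(z_0)},
\end{equation}
and moreover $\chi(x)=0$.
\end{lemma}

\begin{proof}
(a) Since $0\le B\le8$ on $[-2,2]$, induction gives $0\le\phi\le M_l$ at height $l$. The difference $\phi^i-\phi$ is a convex combination of the same differences at the leaves, each at most $12\sqrt r$ in absolute value. In particular, $|\phi^i|\le C\sqrt r\,2^l$ at height $l$.

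Let $P_l$ and $P_l'$ be the suprema of $\|\nabla\phi^i\|$ and $\|\nabla^2\phi^i\|$ over $x$, $i$ and the nodes of height $l$. Both are at most $C\sqrt r$ for $l=0$. The right side of \eqref{eq:rec} equals
\[
(1-\theta(y))\phi_0^i+\theta(y)\phi_1^i+\theta(y)(M_{l-1}+8w)
\]
plus $w$ times a fixed smooth function of four inner products: $y$, $y'$ and those defining $\chi_0,\chi_1$. Each of them lies in $[-2,2]$, has gradient of norm at most $C/w$, and has Hessian of norm at most $C/w^2$. The product rule and $w_l\le2^l$ give
\[
P_l\le P_{l-1}+C\sqrt r\,\frac{2^l}{w_l},\qquad P_l'\le P_{l-1}'+C\frac{P_{l-1}}{w_l}+C\sqrt r\,\frac{2^l}{w_l^2}.
\]
Hence $P_l\le C\sqrt r\,(4/3)^l$ and $P_l'\le P_{l-1}'+C\sqrt r\,(8/9)^l$. It follows that $P_H'\le C\sqrt r$. Finally, $\|\nabla^2\Phi_H\|\le1$.

(b) We prove by induction on the height that $\|\nabla(\Phi_l-\phi-\lambda\chi)(x)\|\ge1/20$ whenever $\lambda\ge0$ and $\chi(x)<1$. At a leaf this is Lemma \ref{lem:block}, because $B'+\lambda\theta'\ge2$.

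At an inner node, $\chi<1$ implies $y'<1/8$. For the mean $\phi$, the second bracket of \eqref{eq:rec} is at least the first. Therefore
\[
\partial_y(\phi+\lambda\chi)\ge w\big(2(1-\theta(y))\chi_0+A'(y)\big),\qquad \partial_{y'}(\phi+\lambda\chi)\ge2w\,\theta(y)\chi_1 .
\]
There are four cases.
\begin{itemize}
\item If $y\in[1/16,1/8]$, or if $y<1/16$ and $\chi_0=1$, the first derivative is at least $2w$. Apply Lemma \ref{lem:block} to the block $z_l$.
\item If $y>1/8$ and $\chi_1=1$, the second derivative is at least $2w$. Apply Lemma \ref{lem:block} to the block $z_l'$.
\item If $y<1/16$ and $\chi_0<1$, the gradient in the lower blocks is that of $\Phi_{l-1}-\phi_0-wB(y)\chi_0$. Apply the induction hypothesis.
\item If $y>1/8$ and $\chi_1<1$, it is that of $\Phi_{l-1}-\phi_1-wB(y')\chi_1$. Apply the induction hypothesis.
\end{itemize}

(c) Move from leaf $k$ to the root. At the leaf, $\chi=0$ and $\phi^i=4+2\ip{a_{i,k}}{\Pi(z_0)}$. At each ancestor, $u'$ is not hit, so $\chi=0$. If the leaf lies under the left child, then $\chi_0=0$ and $u$ is not hit, so $\phi^i=\phi_0^i$. If it lies under the right child, then $\chi_1=0$. In that case $\phi^i$ is $\theta(y)\phi_1^i$ plus terms involving only $u$ and the left subtree. Both operations preserve the stated form.
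\end{proof}

\section{Proofs of the Main Results}

\subsection*{Proof of Theorem \ref{thm:upper}}

Let $\Xi_k:=v_k-\nabla f(x_k)$. The proximal step gives $q_k-v_k\in\partial h(x_{k+1})$. By convexity of $h$, smoothness of $f$ and Young's inequality,
\[
F(x_{k+1})\le F(x_k)-\gamma\Big(1-\frac{L\gamma}2\Big)\|q_k\|^2+\gamma\ip{\Xi_k}{q_k}\le F(x_k)-\frac\gamma4\|q_k\|^2+\frac\gamma2\|\Xi_k\|^2 .
\]
Since $\gamma\le1/(8L)$, Lemma \ref{lem:dir} gives $\sum_k\E\|\Xi_k\|^2\le U/4+CT\mathcal E$. Summing the descent inequality yields
\[
U\le\frac{8(F(x_0)-\inf F)}\gamma+CT\mathcal E .
\]
The vector $\nabla f(x_{k+1})+q_k-v_k$ belongs to $\partial F(x_{k+1})$ and has norm at most $\frac98\|q_k\|+\|\Xi_k\|$. Thus $T\eta_T\le(\frac{81}{32}+\frac12)U+CT\mathcal E$, which proves the rate.

Index $s$ is used only by levels $j\ge s$, each refreshed at most $1+T2^{-s}$ times. For $s<J$, a sample takes at most $4d$ calls and $\sum_{j\ge s}b_{j,s}\le2\omega_s^24^s$. For $s=J$, a refresh takes $2dn\le8d\,4^J$ calls. This gives the count. \qed

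\subsection*{Proof of Corollary \ref{cor:upper}}

Both terms in Theorem \ref{thm:upper} are at most $\varepsilon/2$. There are at most $C\omega_s^2N(4^s)$ calls with tolerance $4^s\de/(4C_\star)$. Using $\omega_s\le1+J-s$ when $t>0$ and $\omega_s\le1+s$ when $t<0$, we have
\begin{equation}\label{eq:geo}
\sum_{s=0}^J\omega_s^2\,4^{ts}\le C_t\,n^{t_+}\qquad(t\ne0).
\end{equation}
Taking $t=1$ and $t=1/2$ gives the total count. A tolerance at most $r\de$ requires $4^s\le4C_\star r$, and then $\omega_s\le C\log(2r)$. Summing over these $s$ proves (i).

By Assumption \ref{ass:cost}, the total cost is at most $C_\alpha\sum_s\omega_s^2N(4^s)\,\cost(4^s\de)$. Now (ii) follows from $\sum_s\omega_s^2\le(J+1)^3$. For (iii), apply \eqref{eq:geo} with $t=1-\alpha$ and $t=1/2-\alpha$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

By translation, take $x_0=0$. We may assume that the two restrictions on the calls hold whatever answers are given, by stopping the algorithm before it violates one.

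\paragraph*{Scaling and random data.} Set
\[
R:=\frac{40C_0\sqrt{r\varepsilon}}L,\qquad V:=40\sqrt\varepsilon\,R=\frac{1600C_0\sqrt r\,\varepsilon}L,\qquad f_i(x):=V\hat f_i(x/R).
\]
If $\hat f_i$ is $C_0\sqrt r$-smooth, then $f_i$ is $L$-smooth. If $\|\nabla\hat f(x/R)\|\ge1/20$, then $\|\nabla f(x)\|^2\ge4\varepsilon$. From now on we identify a point with its rescaling $x/R$.

Partition $[n]$ into $r$ groups of sizes $n_\iota\ge\lfloor n/r\rfloor\ge n/(2r)$, and let $\iota(i)$ be the group of $i$. For each leaf $k$, take an independent copy $(\zeta_{\iota,k})_\iota$ of the vectors of the game, and set
\begin{equation}\label{eq:data}
a_{i,k}:=\frac n{r\,n_{\iota(i)}}\sqrt{\frac rm}\;\zeta_{\iota(i),k}.
\end{equation}
Their mean is $a_k=(rm)^{-1/2}\sum_\iota\zeta_{\iota,k}$, as in the game. The keys of the inner nodes are independent and uniform on the sphere.

We will have $m\ge d/2$, so $4V\sqrt{r/m}\le C_1r\de$ for an absolute constant $C_1$. To a call $(i,x,\delta)$ we associate the round
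\[
\iota=\iota(i),\qquad p=\Pi(z_0),\qquad \tau=\frac{\delta}{C_1r\de}.
\]
Replacing $\ip{\zeta_{\iota,k}}p$ by the referee's answer changes $2V\ip{a_{i,k}}p$ by at most $\delta$. If $c_0\le1/(4C_1^2)$, then \eqref{eq:master} bounds the total weight of the calls by $c_0N(r)$.

\paragraph*{Case 1: $60V\le\Delta$.} Let $K=2^H$ be the largest power of two with $60KV\le\Delta$. Then $c\Lambda/\sqrt r\le K\le\Lambda$. Take $m'=\lfloor d/(4\max\{H,1\})\rfloor$ and $m=d-2Hm'$. By the dimension condition, $m\ge m'\ge C'\log(nQ\Lambda)$, with $C'$ as large as we wish. Also $KW\ge cN(r)$, so the total weight is at most $KW/2$ when $c_0$ is small.

By (F3), the data are regular with probability at least $7/8$. For regular data, Lemma \ref{lem:tree}(a) gives $L$-smoothness. It also gives $f(0)-\inf f\le60KV\le\Delta$ and $V|\phi^i|\le2n\Delta$.

\emph{The oracle.} Calls with $\delta\ge2n\Delta$ are answered by $V\Phi_H(x)$. These answers do not depend on the data, so we disregard such calls. For the others, the oracle keeps a pointer $k$, initially $1$, and one referee for each leaf. On a call at $x$ it proceeds as follows.
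\begin{enumerate}
\item It increases $k$ as long as $k\le K$ and $x$ hits $a_k$. If $k>K$, it answers exactly from now on.
\item If $x$ hits a key later than $a_k$, it answers exactly from now on.
\item Otherwise it plays the associated round with referee $k$. It returns $V$ times the right side of \eqref{eq:local}, with the referee's answer in place of $\ip{\zeta_{\iota,k}}p$.
\end{enumerate}
For regular data, every error is within its tolerance, by Lemma \ref{lem:tree}(c). Treat the output as one more call, to which only steps 1 and 2 apply. Define the \emph{ideal run} by omitting step 2. The two runs agree until the condition of step 2 first holds.

\emph{Later keys are not hit.} In the ideal run, consider the event that the pointer equals $k$ after step 1 of call $t$. This event, and on it the point of that call, are determined by the algorithm's randomness and the data up to leaf $k$. They are independent of all later keys. There are at most $3K$ keys. By (F3), the condition of step 2 ever holds with probability at most $3K(Q+1)e^{-m'/2048}\le1/8$.

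\emph{The pointer does not pass $K$.} Fix $k$, and condition on the algorithm's randomness and the data preceding $a_k$. These determine the ideal run until the pointer reaches $k$. Continuing from that call with the pointer frozen at $k$ defines a player against referee $k$. This player agrees with the ideal run up to its first hit. By Lemma \ref{lem:game}, with probability at most $1/16$ the pointer leaves $k$ after referee $k$ has answered rounds of total weight at most $W$.

Each call is answered by at most one referee, and the total weight is at most $KW/2$. So if the pointer passes $K$, the event just described occurs for at least $K/2$ leaves. By Markov's inequality, this has probability at most $1/8$.

With probability at least $5/8$, therefore, the data are regular and the output hits neither the current key $a_k$ nor a later one. By Lemma \ref{lem:tree}(c) and (b), we then have $\|\nabla f(\hat x)\|^2\ge4\varepsilon$. By averaging, some fixed regular data give this conclusion with probability at least $1/2$.

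\paragraph*{Case 2: $60V>\Delta$.} Now $\Lambda\le C\sqrt r$, so $N(r)\le Crd$. Take $m=d$. For small $c_0$, the total weight is at most $W$. Use one copy of \eqref{eq:data}, and let
\[
\hat f_i(z):=3\sqrt r\,\|z\|^2-2\ip{a_{i,1}}{\Pi(z)}.
\]
The data are regular with probability at least $7/8$. In that case, $\hat f_i$ is $C_0\sqrt r$-smooth, provided the absolute constant $C_0$ was chosen large enough. Since $\Lambda\ge C$,
\[
f(0)-\inf f\le V\sup_{t\ge0}(4t-3\sqrt r\,t^2)=\frac{4V}{3\sqrt r}\le\Delta,\qquad 2V|\ip{a_{i,1}}{\Pi(z)}|\le8V\sqrt r\le2n\Delta .
\]
Answer calls with $\delta\ge2n\Delta$ by the quadratic term alone, and all others through the referee. If the rescaled output $\hat z$ is nonzero, append two rounds with $p=\pm\hat z/\|\hat z\|$ and $\tau=\infty$. All rounds are early. By Lemma \ref{lem:game}, with probability at least $15/16$,
\[
|\ip{a_1}{\hat z}|\le\|\hat z\|/32 .
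\]
Suppose this holds and the data are regular. If $\|\hat z\|\ge1$, then $\|\nabla\hat f(\hat z)\|\ge6-4=2$. If $\|\hat z\|<1$, the component of $\nabla\hat f(\hat z)$ orthogonal to $\hat z$ has norm at least $\sqrt2\,(1/4-1/1024)^{1/2}>1/2$. We conclude by averaging, as before. \qed

\subsection*{Proof of Corollary \ref{cor:lower}}

For the lower bounds we may assume $B\le N(n)\,\cost(\de)$, since otherwise they already hold. We have $2n\Delta/\de=2n\Lambda\sqrt d$. By Assumption \ref{ass:cost}, there are at most $Q:=\lceil N(n)(2n\Lambda\sqrt d)^\alpha\rceil$ calls with tolerance below $2n\Delta$. The dimension condition of Theorem \ref{thm:lower} holds for this $Q$. Since the algorithm succeeds, for every $r\in[n]$ some run violates \eqref{eq:master}.

For all $\lambda\ge0$,
\[
e^{-c_0\lambda^2}\le C_\alpha\max\{1,\lambda\}^{-\alpha}\le C_\alpha\frac{\cost(\lambda r\de)}{\cost(r\de)} .
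\]
Summing over the calls of that run gives $c_0N(r)\le C_\alpha B/\cost(r\de)$, which is (i). Taking $r=1$ and $r=n$, and using Corollary \ref{cor:upper}(iii), gives (ii).

For (iii), the case $\alpha=0$ follows from (i). Otherwise, let the tolerance be $\lambda\de$ with $\lambda>0$. There are at most $B(\lambda\de)^\alpha$ calls. Using $r=n$ and $r=1$, together with $N(1)\ge N(n)/n$, we get
\[
B\ge c_0\,N(n)\,\de^{-\alpha}\,\lambda^{-\alpha}\max\{1,\;e^{c_0\lambda^2}/n\}.
\]
If $c_0\lambda^2\le2\log(2n)$, the first entry of the maximum gives the claim. Otherwise the second entry is at least $e^{c_0\lambda^2/2}\ge c_\alpha\lambda^\alpha$, which also gives it. \qed

\subsection*{Proof of Theorem \ref{thm:pl}}

Let $\Delta_\tau:=\E[F(x^\tau)-\inf F]$. Apply Theorem \ref{thm:upper} conditionally on the earlier runs. With \eqref{eq:map} and Assumption \ref{ass:pl}, it gives
\[
\Delta_\tau\le\frac1{2\mu}\Big(\frac{200L}T\Delta_{\tau-1}+2C_\star L\sqrt d\,\delta\Big)\le\frac14\Delta_{\tau-1}+\frac12\,2^{-\tau}\Delta .
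\]
By induction, $\Delta_\tau\le2^{-\tau}\Delta$, so $\lceil\log_2(\Delta/\varepsilon)\rceil$ runs suffice. By Theorem \ref{thm:upper} and \eqref{eq:geo}, for $\alpha\notin\{1/2,1\}$ a run with base tolerance $\delta$ costs at most
\[
C_\alpha\,d\,\delta^{-\alpha}\Big(n^{(1-\alpha)_+}+n^{(1/2-\alpha)_+}\frac L\mu\Big).
\]
Taking $\alpha=0$ gives the number of calls. For $\alpha>0$, these bounds grow geometrically in $\tau$. Their sum is at most $C_\alpha$ times the last one, where $\delta\ge c\mu\varepsilon/(L\sqrt d)$. \qed

\end{document}
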